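\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Covering Without Priorities: The Logarithmic Price of Monotone Weights in Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covering principle of Li and Zhou reduces a multiple testing problem to small sub-families when rejection regions cover one another in an order of priority. We ask what it yields when the coverage is mutual, so that no hypothesis comes first. It can then outperform every closed Bonferroni, Simes or calibrated e-value procedure with monotone weights, a class that includes the sequentially rejective Bonferroni procedures. We determine the order of the advantage. For $n$ hypotheses and sub-families of size at most $b\geq3$, monotone weights can always match the covering principle with Bonferroni tests if their level is multiplied by $\ln(en/b)$, and a factor of this order can be necessary. Already for $b=3$, there are problems with independent $p$-values in which the covering principle rejects every false hypothesis with probability one, whereas any procedure of the class that obeys the same gates at the same level $\alpha$ rejects nothing with probability at least $1-2\alpha-O(1/\log n)$.
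\end{abstract}

\section{Introduction}

A standard way to control the familywise error rate is to test each intersection of null hypotheses \citep{MPG76} after sharing the level among its members. In practice the shares are nearly always monotone: a hypothesis never loses weight when others leave the intersection. \citet{HBM07} showed that this condition turns a closed Bonferroni test into a sequentially rejective procedure. It underlies the graphical and recycling methods \citep{Bretz09,Burman09} and the Bonferroni form of the sequential rejection principle \citep{GS10}. Monotone weights are also used with Simes tests \citep{Bretz11}, with e-values \citep{HL25}, and with the partitioning principle \citep{BK26}. Consonance, which monotone weights secure for Bonferroni tests, costs nothing \citep{RSW11}. We know of no earlier determination of what monotonicity itself costs.

The covering principle \citep{LZ17} starts from relations such as $R_3\subseteq R_1\cup R_2$ among rejection regions and uses them to split the family into overlapping sub-families. Li and Zhou read each relation as a priority, and all the relations in their examples follow one order. Their proof does not need such an order. This suggests a question: when hypotheses serve as gatekeepers for each other, does the principle give procedures that monotone weights cannot reproduce, and by how much?

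This article shows that it does, and that the worst-case factor is logarithmic. Section \ref{S:main} formulates the principle without priorities and states matching upper and lower bounds. Section \ref{S:app} works through examples, including one with four hypotheses in which monotone weights already lose. Section \ref{S:close} discusses the scope of the results and their conflict with a published embedding theorem. The proofs are in the Appendix.

\section{The Price of Monotone Weights}\label{S:main}

Let $N=\{1,\dots,n\}$ index the null hypotheses $H_i$, with $p$-values $p_i$ and rejection regions $R_i$. We write $\psi(p)\subseteq N$ for the set rejected by a procedure $\psi$. The procedure is \emph{valid at level $\alpha$}, where $0<\alpha<1$, if its familywise error rate is at most $\alpha$ for every set of true hypotheses and every joint distribution in which $P(p_i\leq t)\leq t$ for all true $H_i$ and all $t\in[0,1]$. A procedure $\psi'$ \emph{dominates} $\psi$ if $\psi(p)\subseteq\psi'(p)$ for all $p$.

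A \emph{coverage system} is any collection of relations
\[
R_i\subseteq\bigcup_{j\in J}R_j,\qquad \emptyset\neq J\subseteq N\setminus\{i\}.
\]
Cycles are allowed. A set $F\subseteq N$ is \emph{permitted} if, for each relation, $i\in F$ implies $F\cap J\neq\emptyset$. The permitted sets include $\emptyset$ and $N$ and are closed under unions. Conversely, every family with these properties is defined by the relations it satisfies. Indeed, a set $E$ outside the family contains some $i$ lying in no member contained in $E$, so $E$ violates the relation with this $i$ and $J=N\setminus E$.

Call $S\subseteq N$ \emph{irreducible} if for each $i\in S$ there is a permitted $F$ with $F\cap S=\{i\}$. These are the sub-families within which the system implies no relation, so the covering principle cannot split them further. The \emph{width} of the system is the largest size of an irreducible set. The following proposition is the argument of \citet{LZ17}, carried out for all relations at once.

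\begin{proposition}[Covering without priorities]\label{P1}
On each maximal irreducible set $S$, let $\phi^S$ be a multiple test with strong familywise error control at level $\alpha$. Then the following procedure has the same control on $N$.

\emph{Step 1.} Mark each $i$ that is rejected by every $\phi^S$ with $i\in S$.

\emph{Step 2.} Reject the largest permitted set of marked hypotheses.
\end{proposition}

Suppose that the width is at most $b\leq n$. Using the critical value $\alpha/b$ in every sub-family gives the \emph{covering--Bonferroni procedure}
\begin{equation}\label{cb}
\psi(p)=\text{the largest permitted subset of }\{i:p_i\leq\alpha/b\},
\end{equation}
which is valid at level $\alpha$.

We now describe its competitors. \emph{Monotone weights} are numbers $w_i(T)\geq0$, for $i\in T\subseteq N$, such that
\[
\sum_{i\in T}w_i(T)\leq1,\qquad w_i(T)\geq w_i(U)\quad\text{whenever } i\in T\subseteq U.
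\]
A \emph{monotone-weight procedure of nominal level $\beta$} is a closed test, so it rejects $H_i$ when $H_T=\bigcap_{j\in T}H_j$ is rejected for every $T\ni i$. For each $T$, its local test is prespecified to be one of the following two, or a more conservative test:
\begin{align}
&\text{reject $H_T$ if }\ p_j\leq\beta\sum_{i\in T:\,p_i\leq p_j}w_i(T)\ \text{ for some } j\in T;\label{simes}\\
&\text{reject $H_T$ if }\ \sum_{i\in T}h_{i,T}(p_i)\geq1.\label{add}
\end{align}
Here the $h_{i,T}$ are arbitrary nonnegative, nonincreasing functions on $[0,1]$ with $\int_0^1h_{i,T}\leq\beta w_i(T)$.

Test (\ref{simes}) is the weighted Simes test of \citet{BH97}. Test (\ref{add}) has level $\beta$ under any dependence, by Markov's inequality. It includes the weighted Bonferroni test and weighted averages of $p$-values calibrated into e-values. Every admissible homogeneous method of merging arbitrarily dependent $p$-values has this form for some weights \citep{VWW22}.

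Finally, call $\psi$ \emph{stable} if $\psi(p)\subseteq\psi(p')$ whenever $p'_i\leq p_i$ for all $i\in\psi(p)$. A closely related condition appears in \citet{GH16}. Procedure (\ref{cb}) is stable, as are its versions with unequal critical values and the usual step-up and step-down procedures. Put
\[
L=\ln(en/b).
\]

\begin{theorem}[A logarithmic factor suffices]\label{T1}
For every coverage system of width at most $b$, procedure (\ref{cb}) is dominated by a monotone-weight procedure of nominal level $\alpha L$. More generally, every stable procedure valid at level $\alpha$ is dominated by one of nominal level $\alpha\ln(en)$. In both cases only tests of the form (\ref{add}) are needed.
\end{theorem}

\begin{theorem}[A logarithmic factor is necessary]\label{T2}
For all $3\leq b\leq n$ there are a coverage system on $n$ hypotheses of width at most $b$ and a random nonempty permitted set $F$ with the following property. Given $F$, let the false hypotheses be those in $F$. Let the $p$-values be independent, uniform on $(0,\alpha/b)$ in $F$ and uniform on $(0,1)$ elsewhere. Then procedure (\ref{cb}) rejects all of $F$ with probability one, while every monotone-weight procedure $\psi'$ of nominal level $\beta$ satisfies
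\begin{equation}\label{low}
P\{\psi'(p)\text{ contains a nonempty permitted set}\}\leq2\beta+\frac{1620\,\beta}{\alpha L}.
\end{equation}
\end{theorem}

The two theorems determine the price of monotonicity up to an absolute constant. Suppose that $b\geq3$ and $\alpha L\leq1$. A procedure dominating (\ref{cb}) makes the probability in (\ref{low}) equal to one. Hence the nominal level needed for domination, in the worst coverage system, lies between $\alpha L/1622$ and $\alpha L$. Taking $b=3$ also shows that the covering principle attains the largest order of loss possible for any stable procedure.

Theorem \ref{T2} can also be read at equal levels, $\beta=\alpha$. A competitor that must obey the gates can report only a permitted subset of its rejections. It therefore reports nothing with probability at least $1-2\alpha-1620/L$. The distribution of $F$ does not depend on the competitor, so choosing the weights at random, independently of the data, does not help. The alternatives are those of an exponential location model: $p_i=\exp(-X_i)$, where $X_i-\theta_i$ is standard exponential and $\theta_i$ is $0$ or $\ln(b/\alpha)$.

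\section{Applications to mutual gate-keeping}\label{S:app}

Priorities hide the phenomenon completely. Suppose that in every relation all members of $J$ are smaller than $i$. Given $T$, assign weight $1/b$ to each $i$ for which some permitted $F$ has $F\cap T=\{i\}$. These indices form an irreducible set, so the weights sum to at most one, and they are monotone. If a permitted $F$ meets $T$ and $i=\min(F\cap T)$, then $F\cap\{1,\dots,i\}$ is permitted, so $i$ receives weight $1/b$. Thus a closed Bonferroni test with monotone weights dominates (\ref{cb}) at the same level. This applies to both examples of \citet{LZ17}.

\medskip
\textbf{Example 1:} A treatment is assessed on two symptom endpoints, $H_1$ and $H_2$, and two functional endpoints, $H_3$ and $H_4$. No claim is allowed unless there is a success in each domain, that is,
\[
R_1\cup R_2=R_3\cup R_4.
\]
The nonempty permitted sets are those meeting both domains. Every pair is irreducible and no triple is, so the width is two. Procedure (\ref{cb}) tests all four hypotheses at $\alpha/2$ and reports the significant ones if both domains are represented.

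Suppose that a monotone-weight Simes procedure of level $\beta<1$ dominates it, and put $\gamma=\alpha/(2\beta)$. Setting $p_i=\alpha/2$ on a permitted $F$ and $p_i=1$ elsewhere shows that
\[
\sum_{i\in F\cap T}w_i(T)\geq\gamma\quad\text{whenever }F\cap T\neq\emptyset.
\]
With $F=\{1,3\}$ and $T=N$, one of the two weights is at least $\gamma/2$. By symmetry, let it be $w_3(N)$. Now take $T=\{1,2,3\}$. Monotonicity gives $w_3(T)\geq\gamma/2$, while the permitted sets $\{1,4\}$ and $\{2,4\}$ give $w_1(T),w_2(T)\geq\gamma$. Hence $\beta\geq5\alpha/4$. With Bonferroni tests, one of the first two weights must be at least $\gamma$, and $\beta\geq3\alpha/2$.

At level $0.05$, the covering principle therefore supports the common critical value $0.025$. Monotone weights support at most $0.02$ with Simes tests and $0.05/3$ with Bonferroni tests. The cause is that $H_3$ must keep its weight in an intersection where it is no longer needed. The proof of Theorem \ref{T2} makes such unneeded weight accumulate over logarithmically many scales.

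\medskip
\textbf{Example 2:} Cycles alone do not force a loss. Consider the hypotheses $H_{uv}:\mu_u=\mu_v$ for $m$ treatments, and require that accepted equalities be transitive:
\[
R_{uv}\subseteq R_{uz}\cup R_{zv}\quad\text{for all distinct }u,v,z.
\]
View the hypotheses as the edges of a complete graph. The irreducible sets are the forests, so (\ref{cb}) uses $\alpha/(m-1)$ in place of $\alpha/\binom m2$. Fix any order of the edges. In $T$, give weight $1/(m-1)$ to each edge whose endpoints are not connected by earlier edges of $T$. These edges form a forest and the weights are monotone. If a permitted $F$ meets $T$, then the first edge of $F\cap T$ receives this weight. So monotone Bonferroni weights again dominate (\ref{cb}) at level $\alpha$.

\section{Closing Remarks}\label{S:close}

The covering principle is more than a way of organizing priorities. With mutual coverage, Bonferroni tests on sub-families of size three give procedures that monotone weights cannot match within any constant factor of the level. The loss is nevertheless never more than logarithmic.

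Theorem \ref{T2} conflicts with a published statement. \citet{RR22} assert that an intersection-closed class of VC dimension $d$ extends to an intersection-closed, shortest-path closed class of VC dimension at most $11d$. The complements of our permitted sets are closed under intersection, and their VC dimension is the width \citep[Theorem 1.1]{CHJL26}. Given such an extension, assign weight $1/(11b)$ to each $i\in T$ for which some member contains $T\setminus\{i\}$ but not $i$. These indices are shattered, so there are at most $11b$ of them, and the weights are monotone. If a permitted $F$ meets $T$, a shortest path from $N\setminus F$ to $N$ shows that one of them lies in $F$. This would give domination at level $11\alpha$, contrary to Theorem \ref{T2} for small $\alpha$ and large $n$. The faulty step in their proof is the lemma that their enlarged class is closed under intersection. Applied to $\{\emptyset,\{1,2\},\{1,2,3,4\}\}$ with the natural order, their construction adds $\{1,2,4\}$ and $\{2,3,4\}$ but not $\{2,4\}$.

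Our results have several limits. The constant in (\ref{low}) is not optimized, and the systems that give a large gap are far bigger than a clinical trial. We have not determined whether the loss is bounded for width two. The upper bound uses tests of the form (\ref{add}) and is not claimed for Bonferroni tests alone. The lower bound does not cover other local tests that exploit a known joint distribution, such as Fisher's combination test.

\section{Appendix}

\subsection*{Proof of Proposition 1}

Let $T\neq\emptyset$ be the set of true hypotheses. Choose a minimal $S_0\subseteq T$ that meets every permitted set meeting $T$. By minimality, each $i\in S_0$ has a permitted $F$ with $F\cap S_0=\{i\}$. Thus $S_0$ is irreducible and lies in a maximal irreducible set $S$, which can be fixed without reference to the data. If the rejected set meets $T$, then it contains some $i\in S_0$. This true hypothesis is marked, so $\phi^S$ rejects it. That event has probability at most $\alpha$. \hfill$\square$

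\subsection*{Proof of Theorem 1}

We average over a random order of priority. The calculation of the total weight is an instance of backwards analysis \citep{Seidel93}.

Let $\psi$ be stable and valid at level $\alpha$. Stability implies that lowering $p$-values never removes a rejection. For $i\in S\subseteq N$, let $p^{i,S}(t)$ be the vector equal to $t$ at $i$, to $1$ on $S\setminus\{i\}$, and to $0$ outside $S$. Define
\[
\chi_{i,S}(t)=\mathbf 1\{i\in\psi(p^{i,S}(t))\},\qquad c_i(S)=\int_0^1\chi_{i,S}(t)\,dt.
\]
The function $\chi_{i,S}(t)$ is nonincreasing in both $t$ and $S$. We claim that
\begin{equation}\label{budget}
\sum_{i\in S}c_i(S)\leq\alpha.
\end{equation}
Let the true hypotheses be those in $S$, and set the other $p$-values to zero. With $\xi$ uniform on $(0,1)$, put
\[
p_i=\xi-\sum_{j\in S,\ j<i}c_j(S)\pmod 1,\qquad i\in S.
\]
Each of these $p$-values is uniform, and $p_i<c_i(S)$ forces the rejection of $H_i$. These events correspond to consecutive arcs of a circle of length one. Their union has probability $\min\{1,\sum_{i\in S}c_i(S)\}$, so validity gives (\ref{budget}).

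Order $N$ uniformly at random. For $i\in T$, let $T_i$ consist of $i$ and the members of $T$ that precede it. Define the nonrandom functions
\[
h_{i,T}(t)=E\,\chi_{i,T_i}(t).
\]
They are nonincreasing in both $t$ and $T$. Let $T^{(m)}$ be the set of the first $m$ members of $T$. Given this set, its last member is uniform on it. Hence
\begin{equation}\label{back}
\sum_{i\in T}\int_0^1h_{i,T}=\sum_{m=1}^{|T|}\frac1m\,E\sum_{i\in T^{(m)}}c_i(T^{(m)}).
\end{equation}
By (\ref{budget}), this is at most $\alpha\sum_{m\leq n}1/m\leq\alpha\ln(en)$. For procedure (\ref{cb}) we also have $c_i(S)\leq\alpha/b$, so (\ref{back}) is at most
\[
\alpha\sum_{m\leq n}\min(1/b,1/m)\leq\alpha L.
\]
Let $\beta$ be the applicable bound. Then $w_i(T)=\beta^{-1}\int_0^1h_{i,T}$ are monotone weights.

Now suppose that $\psi(p)$ meets $T$. For any order, let $i$ be the first member of $\psi(p)\cap T$. The set $T_i\setminus\{i\}$ misses $\psi(p)$, so $p^{i,T_i}(p_i)$ is at most $p$ on all coordinates in $\psi(p)$. Stability gives $\chi_{i,T_i}(p_i)=1$. Averaging over orders yields $\sum_{i\in T}h_{i,T}(p_i)\geq1$. Thus (\ref{add}) rejects every $H_T$ for which $T$ meets $\psi(p)$, and the closed test dominates $\psi$. \hfill$\square$

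\subsection*{Proof of Theorem 2}

We bound weights by averaging over symmetric configurations and then passing to subsets. This device was used for cost-sharing schemes by \citet{IMM08}. The main task here is to arrange logarithmically many such symmetries while keeping the width at most three. We do this in a free product of groups and then pass to a small finite quotient.

The first lemma is the usual leave-one-out proof of the Simes inequality, with bounded densities in place of uniform ones.

\begin{lemma}\label{L1}
If the $p_i$, $i\in T$, are independent with densities bounded by $\kappa_i$, then each of the tests (\ref{simes}) and (\ref{add}) rejects with probability at most $\beta\sum_{i\in T}\kappa_iw_i(T)$.
\end{lemma}

\emph{Proof.} For (\ref{add}), apply Markov's inequality. For (\ref{simes}), write $w_i=w_i(T)$ and $Q(z)=\sum_iw_i\mathbf 1\{p_i\leq\beta z\}$. Let $Z$ be the largest $z\geq0$ with $Q(z)\geq z$. Then $Q(Z)=Z$, and rejection implies $Z>0$ almost surely. Let $Z_i\geq w_i$ be the value of $Z$ when $p_i$ is replaced by zero. It is independent of $p_i$, and it equals $Z$ when $p_i\leq\beta Z$. Therefore
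\[
P(Z>0)\leq\sum_{i:\,w_i>0}w_i\,E\,\frac{\mathbf 1\{p_i\leq\beta Z_i\}}{Z_i}\leq\beta\sum_i\kappa_iw_i.\qquad\square
\]

\medskip
\noindent\emph{The infinite construction.}
Fix $k\geq2$, and let
\[
\Gamma=\langle\rho_1,\dots,\rho_k\mid\rho_1^3=\dots=\rho_k^3=1\rangle.
\]
Every element of $\Gamma$ has a unique reduced form, which is a product of letters $\rho_j^{\pm1}$ with adjacent indices different. Let $V$ be the set of the $2^k$ \emph{increasing words} $\rho_{j_1}\cdots\rho_{j_m}$, where $j_1<\dots<j_m$ and $m\geq0$. Write $\ell(v)$ for the first index of $v\in V$, with $\ell(1)=k+1$ for the empty word. Let $V_{<j}$, $V_j$ and $V_{>j}$ be the parts of $V$ where $\ell(v)<j$, $\ell(v)=j$ and $\ell(v)>j$, respectively.

Put $C_j=\{1,\rho_j,\rho_j^{-1}\}$. Since $V_j=\rho_jV_{>j}$, we have $C_jV_{>j}=C_jV_j$, and hence
\begin{equation}\label{key}
C_jV=C_jV_{<j}\cup C_jV_j.
\end{equation}
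For $a\in\Gamma$ and $1\leq j\leq k$, call
\[
A(a,j)=aC_jV_{<j}
\]
a \emph{block}. Its three \emph{branches} are the disjoint sets $a'V_{<j}$ with $a'\in aC_j$. They are empty when $j=1$ and nonempty otherwise.

\begin{lemma}\label{L2}
(a) Two elements from different branches of a block lie together in no other block.

(b) Among any three distinct elements of a block, one belongs to every block containing the other two.
\end{lemma}

\emph{Proof.} Call a letter of a reduced word a \emph{peak} if it has two neighbours and both have smaller indices. Let $x\neq y$ lie in $A(a,j)$.

Case I: $x$ and $y$ are in different branches. Write $x=a'u$ and $y=a'\rho_j^{\pm1}v$, with $a'\in aC_j$ and $u,v\in V_{<j}$. Then $x^{-1}y=u^{-1}\rho_j^{\pm1}v$ is reduced as written, and the displayed letter $\rho_j^{\pm1}$ is its only peak. The pair $(x,y)$ therefore determines $j$, $u$ and $a'=xu^{-1}$. Hence it determines $A(a',j)=A(a,j)$.

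Case II: $x$ and $y$ are in the same branch $a'V_{<j}$. Write $x=a'gu$ and $y=a'gv$, where $g$ is the longest common prefix of the two increasing words. Then $u,v\in V$ and $\ell(u)\neq\ell(v)$. The word $x^{-1}y=u^{-1}v$ is reduced as written and has no peak. Its letters with exponent $-1$ form $u^{-1}$. So the pair $(x,y)$ determines $u$, $v$ and $a'g=xu^{-1}$.

The presence of a peak distinguishes the cases, so the same case applies in every block containing $x$ and $y$. This proves (a). It also proves (b) when the three elements are not all in one branch.

Suppose that they are in one branch. Factoring out their longest common prefix, label them so that
\[
x=cu,\quad z=cu',\quad y=cv,\qquad \ell(u)\leq\ell(u')\leq\ell(v),\quad \ell(u)<\ell(v),
\]
with $c\in\Gamma$ and $u,u',v\in V$. By Case II, any block containing $x$ and $y$ has a branch $a''V_{<j'}$ containing both. Moreover, $c=a''g'$ for a word $g'$ such that $g'u$ and $g'v$ are increasing as written and belong to $V_{<j'}$. If $g'$ is empty, then $\ell(u')\leq\ell(v)<j'$. Otherwise, the last index of $g'$ is less than $\ell(u)\leq\ell(u')$, so $g'u'$ is increasing with first index $\ell(g')<j'$. In either event $z=a''g'u'$ belongs to this branch. \hfill$\square$

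\medskip
\noindent\emph{The finite quotient.}
Let $D=\bigcup_jV^{-1}C_jV$. This set contains $1$, and it contains $x^{-1}y$ whenever $x$ and $y$ share a block. The next lemma is a quantitative form of the standard matrix argument for residual finiteness.

\begin{lemma}\label{L3}
There is a homomorphism $\pi$ from $\Gamma$ onto a group $G$ of order at most $2^{36k}$ whose kernel meets the product set $DD$ only in $1$.
\end{lemma}

\emph{Proof.} Let $q$ be the least power of $3$ exceeding $54k^316^k$. Then $q\leq162k^316^k\leq2^{12k}$. Choose distinct $\lambda_1,\dots,\lambda_k\in\mathbb F_q$, and put
\[
M_j=\begin{pmatrix}1\\ \lambda_j\end{pmatrix}\begin{pmatrix}-\lambda_j&1\end{pmatrix}.
\]
We have $M_j^2=0$, and the characteristic is $3$. So for each $t\in\mathbb F_q$ the rule $\rho_j^{\pm1}\mapsto I\pm tM_j$ defines a homomorphism into $SL_2(\mathbb F_q)$.

A reduced word with indices $j_1,\dots,j_m$, where $m\geq1$, maps to a matrix polynomial in $t$ of degree at most $m$. Its coefficient of $t^m$ is
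\[
\pm\prod_{l=1}^{m-1}(\lambda_{j_{l+1}}-\lambda_{j_l})\begin{pmatrix}1\\ \lambda_{j_1}\end{pmatrix}\begin{pmatrix}-\lambda_{j_m}&1\end{pmatrix}\neq0.
\]
The word therefore maps to $I$ for at most $m$ values of $t$. The set $DD$ has at most $9k^216^k$ elements, each with at most $4k+2\leq6k$ letters. By the choice of $q$, some $t$ sends none of its nonidentity elements to $I$. The image $G$ has order less than $q^3$. \hfill$\square$

\medskip
Since $D\subseteq DD$, the map $\pi$ is injective on $V$. Also $\pi(a)\notin\pi(A(a,j))$, because $C_jV_{<j}\subseteq D\setminus\{1\}$.

We also need a lifting property. \emph{If $x$ and $y$ share a block, and a block $B$ has $\pi(x),\pi(y)\in\pi(B)$, then some block with image $\pi(B)$ contains both $x$ and $y$.} To see this, multiply $B$ on the left by an element of the kernel so that it contains $x$. The resulting block contains some $y'$ with $\pi(y')=\pi(y)$. Then $y^{-1}y'=(y^{-1}x)(x^{-1}y')$ lies in both $DD$ and the kernel, so $y'=y$.

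Define a coverage system on $G$ by permitting exactly the unions of the sets
\[
F(a,j)=G\setminus a\,\pi(C_jV_{<j}),\qquad a\in G,\quad1\leq j\leq k.
\]
These sets are the complements of the images of the blocks. They satisfy $F(a,1)=G$ and $a\in F(a,j)$.

\begin{lemma}\label{L4}
This system has width at most three. For $j\geq2$, the only nonempty permitted subset of $F(a,j)$ is $F(a,j)$ itself.
\end{lemma}

\emph{Proof.} Subsets of irreducible sets are irreducible, so it suffices to exclude an irreducible set $\{x_1,x_2,x_3,x_4\}$ of size four. Such a set would give blocks $B_1,\dots,B_4$ with $x_i\in\pi(B_l)$ if and only if $i\neq l$. Choose preimages $y_1,y_2,y_3\in B_4$ of $x_1,x_2,x_3$. By Lemma \ref{L2}(b), after relabelling, every block containing $y_1$ and $y_3$ contains $y_2$. The lifting property gives such a block with image $\pi(B_2)$. Then $x_2\in\pi(B_2)$, a contradiction.

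For the second claim, let $A$ be a block with $j\geq2$, and let $B$ be a block with $\pi(B)\supseteq\pi(A)$. Choose $x,y$ in different branches of $A$. Some block with image $\pi(B)$ contains both, and by Lemma \ref{L2}(a) that block is $A$. Hence $\pi(B)=\pi(A)$, and the claim follows on taking complements. \hfill$\square$

\medskip
\noindent\emph{Completion of the proof.}
Procedure (\ref{cb}) rejects all of $F$ because $F$ is permitted and $p_i\leq\alpha/b$ on $F$. We will choose $F$ to be a minimal nonempty permitted set, together with a random set $U$ that meets it. Given $F$, the set $U$ will be independent of the $p$-values.

If $\psi'(p)$ contains a nonempty permitted set, then either it contains a true hypothesis or it contains $F$. The first event requires rejection of $H_{N\setminus F}$, and has probability at most $\beta$ by Lemma \ref{L1}. The second requires rejection of $H_U$. Apply Lemma \ref{L1} to $U$, with $\kappa_i=b/\alpha$ on $F$ and $\kappa_i=1$ elsewhere. The probability in (\ref{low}) is then at most
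\begin{equation}\label{red}
2\beta+\frac{\beta b}{\alpha}\,E\sum_{i\in F\cap U}w_i(U).
\end{equation}

It is enough to construct the system on at most $n$ hypotheses. Further hypotheses can be added as duplicates of a fixed one, belonging to exactly the same permitted sets. This preserves the width and the minimality of $F$, and we leave $U$ unchanged.

Put $s=\lfloor b/3\rfloor$ and $k=\lfloor\log_2(n/s)/36\rfloor$. Then
\[
b\leq5s,\qquad L\leq\ln(3n/b)\leq\log_2(n/s)<36(k+1).
\]

Case I: $k\leq1$. Take $s$ hypotheses with no relations. Let $U$ contain them all, and let $F$ be a uniformly chosen singleton. The expectation in (\ref{red}) is at most $1/s$. Since $b/s\leq5\leq1620/L$, inequality (\ref{low}) follows.

Case II: $k\geq2$. Use the hypotheses $\{1,\dots,s\}\times G$, of which there are at most $n$. Permit the unions of the sets $\{r\}\times F(a,j)$. An irreducible set meets each copy of $G$ in an irreducible set, so the width is at most $3s\leq b$.

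For $\mathbf a=(a_1,\dots,a_s)\in G^s$, define
\[
T(\mathbf a)=\bigcup_{r=1}^s\{r\}\times a_r\pi(V),\qquad
m_{rj}(\mathbf a)=\sum_{i\in\{r\}\times a_r\pi(V_j)}w_i(T(\mathbf a)).
\]
Because $\pi$ is injective on $V$, these sums run over disjoint subsets of $T(\mathbf a)$. Hence
\begin{equation}\label{sum}
\sum_{r=1}^s\sum_{j=2}^km_{rj}(\mathbf a)\leq1.
\end{equation}

Choose $\mathbf a\in G^s$, $r\in\{1,\dots,s\}$ and $j\in\{2,\dots,k\}$ independently and uniformly. For $\varepsilon\in\{-1,0,1\}$, obtain $\mathbf a^\varepsilon$ from $\mathbf a$ by replacing $a_r$ with $a_r\pi(\rho_j^\varepsilon)$. Set
\[
F=\{r\}\times F(a_r,j),\qquad U=T(\mathbf a^{-1})\cup T(\mathbf a^0)\cup T(\mathbf a^1).
\]
By Lemma \ref{L4}, $F$ is a minimal nonempty permitted set. It meets $U$ in $(r,a_r)$. Identity (\ref{key}) gives
\[
F\cap U\subseteq\bigcup_{\varepsilon=-1}^{1}\{r\}\times a_r\pi(\rho_j^\varepsilon)\pi(V_j).
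\]
The part indexed by $\varepsilon$ lies in $T(\mathbf a^\varepsilon)\subseteq U$. Monotonicity of the weights therefore yields
\[
\sum_{i\in F\cap U}w_i(U)\leq\sum_{\varepsilon=-1}^1m_{rj}(\mathbf a^\varepsilon).
\]
For fixed $r$, $j$ and $\varepsilon$, the vector $\mathbf a^\varepsilon$ is uniform on $G^s$. By (\ref{sum}),
\[
E\sum_{i\in F\cap U}w_i(U)\leq\frac{3}{s(k-1)}.
\]
Finally, $k-1\geq(k+1)/3>L/108$ and $b\leq5s$. So (\ref{red}) is at most $2\beta+1620\beta/(\alpha L)$, which proves (\ref{low}). \hfill$\square$

\end{document}
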